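# HOW FAST CAN PLAUSIBLE VALUES CONVERGE?

Claude

*Autonomous unpublished manuscript*

Plausible values drawn under a wrong prior recover the ability distribution as the test gets longer. We find the fastest possible recovery when the items are binary, monotone and locally independent, and the prior and the true distribution are different finite normal mixtures. The smallest Kullback-Leibler error with $n$ items is of order $n^{-4}$ for linear tests and $16^{-n}$ for adaptive tests. We obtain the exact constant for linear tests if all stationary points of the ratio of the two densities are local extrema, and for adaptive tests if there are none. If the slope of the log ratio is bounded away from zero, appending $k$ items to a linear test can *raise* a small error $\varepsilon$ to order $\min(k\varepsilon^{3/4},\varepsilon^{1/2})$, and no further.

Key words: plausible values, item response theory, test design, adaptive testing, lower bounds.

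## 1. Introduction

A *linear test* consists of $n$ binary, locally independent items with non-decreasing response functions $P_i:\mathbb R\to[0,1]$. In an *adaptive test*, each such item is chosen as a function of the earlier responses. Ability has density $f$, but *plausible values* (PVs; Mislevy, 1991) are drawn from posteriors based on a prior $g$. Their marginal density and its Kullback-Leibler (KL) error are
$$\tilde g(\theta)=\sum_{\mathbf x}g(\theta\mid\mathbf x)P_f(\mathbf x),\qquad D=\int f\ln\frac f{\tilde g},$$
where $P_f$ is the distribution of the responses under $f$.

Marsman, Maris, Bechger, and Glas (2016) proved that $D$ is at most the expected KL divergence (EKL) between the true and the assumed posterior. They also proved that EKL does not increase when items are added, and that it vanishes if the posteriors are consistent. Their results hold for general item response models and give no rate. We ask how small the best choice of items can make $D$.

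Throughout, **$f$ and $g$ are different finite mixtures of normal densities**, and we write $h=f/g$ and $\ell=\ln h$. Let $D_n^{\rm lin}$ and $D_n^{\rm ad}$ be the infima of $D$ over linear and adaptive tests of length $n$.

**Definition.** A *design density* is a smooth positive probability density $\lambda$ that is proportional to $1/(1+\theta^2)$ outside a compact set. We put
$$V(\lambda)=\frac1{72}\int\frac{\{(gh'/\lambda^2)'\}^2}{f},\qquad V=\inf_\lambda V(\lambda).$$

We prove that $D_n^{\rm lin}$ is of order $n^{-4}$ and $D_n^{\rm ad}$ of order $16^{-n}$. Moreover, $n^4D_n^{\rm lin}\to V$ if $h'$ changes sign at each of its zeros, as it does for any two normal densities. If $h'$ has no zeros, then also $16^nD_n^{\rm ad}\to V$.

*Example 1.* Let $g=\mathcal N(0,1)$ and $f=\mathcal N(\mu,1)$ with $\mu\ne0$. Integration by parts gives $V(\lambda)=\frac{\mu^2}{72}\int(u^2+u'^2)f$, where $u=\lambda^{-2}$. The best linear test has error asymptotic to $V/n^4$. Error-free (Guttman) items cannot do better than order $n^{-2}$. Appending a single Guttman item to a test with error of order $n^{-4}$ can multiply that error by a factor of order $n$.

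Earlier work on posterior averages takes the measurement model as given (Arellano & Bonhomme, 2009; Bonhomme & Weidner, 2022). In regular models their bias is of order $1/n$, or $n^{-2}$ on a squared scale. The same order holds for the Bernstein-Durrmeyer operator (Derriennic, 1981), which corresponds to identical items.

Several of our ideas have precedents. The test that we construct induces a weighted, perturbed version of a spline operator of Sablonnière (1988). Positive operators of rank $N$ have a worst-case approximation barrier of order $N^{-2}$ (Korovkin, 1960; Videnskii, 1981), and quantizers with $N$ cells lose divergence of that order (Poor, 1988). Among unbiased quantizers with a given number of values, random rounding is optimal, with variance constant $1/6$ (Pagès & Wilbertz, 2018). Our adaptive bounds adapt these counting arguments.

Counting does not settle the linear case, because a linear test also has up to $2^n$ response patterns. The main new step is an inequality (Lemma 2) which shows that these patterns do no better than random rounding to $n+1$ values.

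Section 2 reverses the inequality of Marsman et al. Section 3 constructs the tests, and Section 4 proves that they are optimal. Section 5 examines the effect of adding items.

## 2. The KL Error Controls EKL Divergence

The symbols $\mathbb P$ and $\mathbb E$ refer to the following experiment: draw $\Theta$ from the *prior*, draw responses $\mathbf X$, and draw a PV $\tilde\Theta$. Given $\mathbf X$, the variables $\Theta$ and $\tilde\Theta$ are independent and identically distributed. With $m=\mathbb E(h(\Theta)\mid\mathbf X)=P_f(\mathbf X)/P_g(\mathbf X)$, we have
$$\tilde g(\theta)/g(\theta)=\mathbb E(m\mid\Theta=\theta)=\mathbb E(h(\tilde\Theta)\mid\Theta=\theta).\tag1$$

Write $\delta\psi=\psi(\Theta)-\psi(\tilde\Theta)$ and $f(A)=\int_Af$. The function $\phi(a,b)=a\ln(a/b)-a+b$ is homogeneous, jointly convex and at least $(\sqrt a-\sqrt b)^2$, and $D=\int\phi(f,\tilde g)$. Positive constants $c,C$ may depend on $f$, $g$ and objects fixed in a proof, but not otherwise on the test. A quantity is *negligible* if it vanishes faster than every power of $1/n$.

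We use some elementary properties of normal mixtures. The functions $\ln f$, $\ln g$ and their derivatives grow at most polynomially, and the first derivatives at most linearly. The zeros of $h'$ are isolated, and $h\in L^p(g)$ for some $p>1$. The mass of $f$ in the smaller tail beyond $b$ is at most $Cf(b)$.

**Lemma 1.** *Let $Z=(1+h(\Theta)+h(\tilde\Theta))(1+|\delta\ell|)$. For every linear or adaptive test, set $A$ and event $B$:*

(a) $\int\psi(f-\tilde g)=\mathbb E\,\mathrm{Cov}(\psi(\Theta),h(\Theta)\mid\mathbf X)=\frac12\mathbb E(\delta\psi\,\delta h)$ *for bounded $\psi$.*

(b) $\int_A|f-\tilde g|\le2\sqrt{Df(A)}+D$.

(c) $\mathbb E(Z;B)\le C\,\mathbb P(B)^c$ *and* $\mathbb E(h(\Theta)|\delta\ell|;B)\le C\,\mathbb E(h(\Theta);B)^{15/16}$.

(d) $\int_A\phi(f,\tilde g)\le Cg(A)^c$.

*Proof.* Part (a) follows from (1). For (b), put $\xi=\sqrt{\tilde g}-\sqrt f$. Then $\tilde g-f=2\xi\sqrt f+\xi^2$ and $\int\xi^2\le D$.

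Both $\Theta$ and $\tilde\Theta$ have density $g$, under which $h\in L^p$ and $\ell$ has all moments. Hence $\mathbb E(h(\Theta)|\delta\ell|^{16})$ and some moment of $Z$ of order above one are bounded uniformly over tests. Hölder's inequality gives (c).

By (1) and convexity, the integral in (d) is at most $\mathbb E(\phi(h(\Theta),h(\tilde\Theta));\Theta\in A)\le\mathbb E(Z;\Theta\in A)$. □

If the response functions converge almost everywhere, then $\tilde g$ converges in $L^1$, and $D$ converges by the uniform integrability in (d). We may therefore approximate any linear test by a *smooth test*, whose response functions are smooth and strictly increasing.

**Theorem 1.** *Every linear or adaptive test satisfies $\mathrm{EKL}\le C\sqrt D$. If it has at most $N$ possible response patterns, then $\mathrm{EKL}\ge cN^{-2}$ and $D\ge cN^{-4}$.*

*Proof.* By Lemma 1 of Marsman et al.,
$$\mathrm{EKL}=\mathbb E(h\ln h)-\mathbb E(m\ln m)=\mathbb E\,\phi(h(\Theta),m).$$
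Since $\ln m\ge\mathbb E(\ell(\Theta)\mid\mathbf X)$, the Cauchy-Schwarz inequality gives
$$\mathrm{EKL}\le\int\ell(f-\tilde g)\le\Big\{2D\int\ell^2(f+\tilde g)\Big\}^{1/2}.$$
Here $\int\ell^2\tilde g=\mathbb E(\ell(\Theta)^2h(\tilde\Theta))\le C$ by Hölder's inequality.

Next, $\mathrm{EKL}\ge\mathbb E(\sqrt{h(\Theta)}-\sqrt m)^2$. The variable $\sqrt m$ takes at most $N$ values, while the law of $\sqrt{h(\Theta)}$ dominates a multiple of Lebesgue measure on some interval. Half of that interval is at distance at least $c/N$ from all these values. □

## 3. Fast Convergence of Plausible Values

Fix a design density $\lambda$ and a smooth function $\beta$ with compact support. For $0\le j\le n$, let $t_j$ be the $(j+1)/(n+2)$ quantile of $\lambda$. In the *ramp test*, $P_j$ is zero below $t_{j-1}$ and one above $t_j$. In between,
$$P_j(\theta)=s-\tfrac12\beta(t_j)(t_j-t_{j-1})s(1-s),\qquad s=\frac{\theta-t_{j-1}}{t_j-t_{j-1}}.$$
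These functions are non-decreasing for large $n$.

**Theorem 2.** (Attainment Theorem) *For the ramp test,*
$$n^4D\to V(\lambda)+\frac1{1440}\int\frac{g^2(h''-\beta h')^2}{f\lambda^4}.\tag2$$
*Consequently, $\limsup n^4D_n^{\rm lin}\le V$ and $\limsup16^nD_n^{\rm ad}\le V$.*

*Proof.* By Lemma 1(d), the region $|\theta|>\ln n$ contributes negligibly to $D$. On its complement, we let $\tilde O$ denote a uniform bound up to powers of $\ln n$. Put $w=1/(n\lambda)$. The two spacings adjacent to $t_j$ are $w+\tilde O(n^{-2})$, and their difference is $ww'+\tilde O(n^{-3})$.

At any ability, at most one response is random. The sum score therefore determines the pattern, and score $j$ has likelihood $P_j-P_{j+1}$. This is a perturbed triangle on $[t_{j-1},t_{j+1}]$. Up to $\tilde O(n^{-3})$, the first two posterior moments about $t_j$ are
$$\frac{ww'}3+\frac{\beta w^2}{12}+\frac{w^2g'}{6g}\qquad\text{and}\qquad\frac{w^2}6.$$
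The three terms in the first moment come from the unequal spacings, the perturbation and the prior. By Taylor's formula, the value of $m$ at score $j$ is
$$m_j=h+\frac{(gh'w^2)'}{6g}-\frac{(h''-\beta h')w^2}{12}+h\,\tilde O(n^{-3}),$$
evaluated at $t_j$. On $[t_{j-1},t_j]$ we have $\tilde g/g=(1-P_j)m_{j-1}+P_jm_j$, so that
$$\tilde g-f=\frac{(gh'w^2)'}6+g(h''-\beta h')w^2\Big\{\frac{s(1-s)}2-\frac1{12}\Big\}+f\,\tilde O(n^{-3}).\tag3$$

In particular, $\phi(f,\tilde g)=(1+o(1))(\tilde g-f)^2/(2f)$ uniformly. Over each cell, the expression in braces has mean zero and mean square $1/720$. As $n^4\phi(f,\tilde g)$ is dominated by $f$ times a polynomial, (2) follows.

Because $h'\ne0$ almost everywhere, a suitable $\beta$ makes the integral in (2) arbitrarily small. Finally, bisection finds the sum score on a ramp test of $2^n-1$ items by administering $n$ of them. □

With $\beta=0$ and a Cauchy density $\lambda$, these orders are reached by tests that depend on neither $f$ nor $g$.

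## 4. Limits to the Convergence of Plausible Values

The lower bound rests on three lemmas. The first limits the precision of any monotone scoring rule.

**Lemma 2.** *For a smooth test, let $Y$ be a function of $\mathbf X$ that is non-decreasing in each response. Let $M(\theta)$, $v(\theta)$ and $\kappa(\theta)$ be its conditional mean, variance and third central moment. For $a<b$ and $R=\sum_i\{P_i(b)-P_i(a)\}$,*
$$6\int_a^bv\,dM+\kappa(b)-\kappa(a)\ge\frac{\{M(b)-M(a)\}^3}{R^2}.$$

*Proof.* Regard $M$, $v$ and $\kappa$ as polynomials in the success probabilities $p_1,\dots,p_n$, and fix $i$. Write
$$Y-M=z+(X_i-\tfrac12)d,$$
where $z$ and $d\ge0$ depend only on the other responses. Let $E$, or a bar, denote the mean over those responses. With $t=p_i-\frac12$, we have $\bar z=-t\bar d$ and
$$\frac{\partial M}{\partial p_i}=\bar d,\qquad v=E\Big(z^2+2tzd+\frac{d^2}4\Big),\qquad\frac{\partial\kappa}{\partial p_i}=E\Big(3z^2d+\frac{d^3}4\Big)-3v\bar d.$$
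Combining these gives the identity
$$6v\frac{\partial M}{\partial p_i}+\frac{\partial\kappa}{\partial p_i}=\tfrac14E(d^3)+\tfrac34\bar d\,E(d^2)+3E\{(d+\bar d)(z-\bar z)^2\}.$$
By Jensen's inequality, the right side is at least $\bar d^{\,3}$.

Integrate against $dP_i$ and sum over $i$. The left side of the claim is then at least $\sum_i\int_a^b\bar d_i^{\,3}dP_i$. Since $\sum_i\int_a^b\bar d_i\,dP_i=M(b)-M(a)$ and the total mass is $R$, Jensen's inequality completes the proof. □

Over the whole line, with response functions rising from zero to one, the terms in $\kappa$ vanish. The Cramér-Rao inequality then gives the same statement with $\pi^2$ in place of 6. The sum score on disjoint ramps shows that 6 is best possible.

The second lemma shows that a test with small error rarely confuses distant abilities.

**Lemma 3.** *Consider a smooth test and a compact interval $W$ without zeros of $h'$. Put*
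$$\omega=\min_Wg\cdot\min_W|h'|,\qquad\Phi=\sup_{s\in W}\int_{\{h>h(s)\}}(f-\tilde g),$$
*and let $r>0$ satisfy $r^2\ge64\Phi/\omega$. If sets $A$ and $B$ lie on opposite sides of a subinterval of $W$ of length $u$, then*
$$\mathbb P(\Theta\in A,\tilde\Theta\in B)\le\{g(A)+g(B)\}\,2^{-\lfloor u/r\rfloor}.$$

*Proof.* With $\alpha_i=\arcsin\sqrt{P_i}$, the Hellinger affinity is
$$\rho(s,t)=\sum_{\mathbf x}\sqrt{P(\mathbf x\mid s)P(\mathbf x\mid t)}=\prod_i\cos\{\alpha_i(t)-\alpha_i(s)\}.$$
The $\alpha_i$ increase within $[0,\pi/2]$. Hence $\rho(s,t)\le\rho(s,y)\rho(y,t)$ for $s\le y\le t$.

Let $[s,s+r]\subset W$, let $h_0=h(s+r/2)$, and let $q$ be the posterior probability that $h>h_0$. Then
$$\mathrm{Cov}(1_{h>h_0},h\mid\mathbf X)=(1-q)\,\mathbb E((h-h_0)_+\mid\mathbf X)+q\,\mathbb E((h-h_0)_-\mid\mathbf X).$$
This is at least the smaller of the two expectations. By Lemma 1(a),
$$\Phi\ge\sum_{\mathbf x}\min_\pm\int_s^{s+r}(h-h_0)_\pm P(\mathbf x\mid\theta)g\,d\theta\ge\frac{\omega r^2}8\sum_{\mathbf x}\min_\pm Q_\pm(\mathbf x),$$
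where $Q_\pm$ are mixtures of the laws $P(\cdot\mid\theta)$ over $[s,s+r]$. By concavity, their affinity is at least $\rho(s,s+r)$. By the Cauchy-Schwarz inequality, the last sum is then at least $\rho(s,s+r)^2/2$. Thus $\rho(s,s+r)\le1/2$, and the separating interval $[s,t]$ has $\rho(s,t)\le2^{-\lfloor u/r\rfloor}$.

The set $G=\{\mathbf x:P(\mathbf x\mid t)>P(\mathbf x\mid s)\}$ is increasing. Therefore $P(G\mid\theta)\le P(G\mid s)\le\rho(s,t)$ for $\theta\le s$. Likewise, $P(G^c\mid\theta)\le\rho(s,t)$ for $\theta\ge t$. With $A$ on the left, the probability in question is at most $\mathbb P(\Theta\in A,\mathbf X\in G)+\mathbb P(\tilde\Theta\in B,\mathbf X\notin G)$, which gives the bound. □

The third lemma converts local bounds into a bound on $D$.

**Lemma 4.** *Suppose that $N\to\infty$ and $N^4D\to L<\infty$ along a sequence of tests. Along a subsequence, $N^2(\tilde g-f)\to J'$ when integrated against bounded functions, where $J$ is absolutely continuous and $J(\pm\infty)=0$. Suppose further that a measure $\nu$ of mass at most one satisfies*
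$$6\,\nu([a,b])^2\int_a^bh'J\ge\frac{\min_{[a,b]}g}{\max_{[a,b]}|h'|}\,|h(b)-h(a)|^3\tag4$$
*for every $[a,b]$ without zeros of $h'$. Then $L>0$. If $h'$ changes sign at each of its zeros, then $L\ge V$.*

*Proof.* The functions $N^2(\sqrt{\tilde g}-\sqrt f)$ are bounded in $L^2$. If $\xi$ is a weak limit, the first claim holds with $J'=2\xi\sqrt f$, which integrates to zero.

For bounded $\chi$ we have $D\ge\int\chi f-\int(e^\chi-1)\tilde g$. Taking $\chi=-\psi/N^2$ gives $L\ge\int\psi J'-\frac12\int\psi^2f$. Maximizing over bounded $\psi$, we obtain
$$L\ge\tfrac12\int J'^2/f.$$

Let $\lambda$ be the density of the absolutely continuous part of $\nu$. Shrinking the intervals in (4) gives $6\lambda^2h'J\ge gh'^2$ almost everywhere. So $u=6J/(gh')$ is positive almost everywhere and $\int u^{-1/2}\le1$. In particular, $J\not\equiv0$ and $L>0$.

If $h'$ changes sign at its zeros, then $J$ vanishes there by continuity. Mollify $\mathrm{sgn}(J)(|J|-1/k)_+$ to obtain smooth $J_k$, compactly supported in $\{h'\ne0\}$, with $J_kh'\ge0$ and $\int(J_k'-J')^2/f\to0$. Then also $J_k\to J$ uniformly. Put
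$$u_k=\frac{6J_k}{gh'}+\epsilon(1+\theta^2)^2,\qquad z_k=\int u_k^{-1/2}.$$
By dominated convergence, $\lim_kz_k\le1$. Since $u_k^{-1/2}/z_k$ is a design density,
$$V\le\frac{z_k^4}{72}\int\frac{\{(gh'u_k)'\}^2}f.$$
Letting $k\to\infty$ and then $\epsilon\to0$ gives $V\le\frac12\int J'^2/f\le L$. □

**Theorem 3.** (Lower Bound Theorem) *We have $\liminf n^4D_n^{\rm lin}>0$, and this limit inferior is at least $V$ if $h'$ changes sign at each of its zeros. If $h'$ has no zeros, then $\liminf16^nD_n^{\rm ad}\ge V$.*

*Proof.* Take $N=n$ for linear tests and $N=2^n$ for adaptive tests. Choose tests along which $N^4D$ tends to the limit inferior, which is finite by Theorem 2. It suffices to verify (4).

Assume that $h'>0$ on $[a,b]$; otherwise change the signs of $h$ and $m$ in what follows. Let $\psi$ be continuous, equal to $h$ on $[a,b]$, and constant on either side. Integration by parts gives
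$$N^2\int\psi(f-\tilde g)\to\int_a^bh'J.\tag5$$

*Linear tests.* Take the tests smooth, and let $\nu$ be a vague subsequential limit of $\nu_n=n^{-1}\sum_idP_i$. A correct response multiplies the posterior, relative to an incorrect one, by a multiple of the increasing function $P_i/(1-P_i)$. Hence $Y=\mathbb E(\psi(\Theta)\mid\mathbf X)$ is non-decreasing in each response. We estimate the terms of Lemma 2 for this $Y$.

*Step 1: distant pairs.* Let $W$ be a slightly larger interval on which $h'>0$. By Lemma 1(b), Lemma 3 applies with $r=C/n$. Let $B$ be the event that the segment joining $\Theta$ and $\tilde\Theta$ meets $[a,b]$ and is longer than $n^{-3/4}$. Such a segment contains one of $O(n^{3/4})$ grid cells of length $n^{-3/4}/2$ in $W$. Hence $\mathbb P(B)$ and $\mathbb E(Z;B)$ are negligible.

Outside $B$ we have $\delta\psi\,\delta h\ge(\delta\psi)^2$. Also, $\frac12\mathbb E(\delta\psi)^2=\mathbb E(Y-\psi(\Theta))^2$. Lemma 1(a) and (5) therefore give
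$$S:=\int_a^b\mathbb E\{(Y-h(\theta))^2\mid\theta\}\,d\theta\le\frac{\int_a^bh'J+o(1)}{n^2\min_{[a,b]}g}.\tag6$$

*Step 2: the mean.* Fix a small $\epsilon>0$ and let $I=[a+\epsilon,b-\epsilon]$. By (1),
$$\int_I|Mg-\tilde g|\le\mathbb E(|\psi-h|(\tilde\Theta);\Theta\in I),$$
which is negligible by Step 1. Put $\eta=n^{-4/3}$. By Lemma 1(b), the average of $|M-h|$ over any subinterval of $I$ of length $\eta$ is $O(n^{-2}\eta^{-1/2})=O(\eta)$. As $M$ is monotone and $h$ is Lipschitz on $I$, it follows that $|M-h|\le C\eta$ on $[a+2\epsilon,b-2\epsilon]$.

*Step 3: the third moment.* By Jensen's inequality and Step 1,
$$\mathbb E|\kappa(\Theta)|\le8\,\mathbb E|Y-\psi(\Theta)|^3\le8\,\mathbb E|\delta\psi|^3=O(n^{-9/4}).$$
So $\kappa=o(n^{-2})$ at some points $a_n\in[a+2\epsilon,a+3\epsilon]$ and $b_n\in[b-3\epsilon,b-2\epsilon]$.

*Step 4: the variance.* For $\theta\in[a_n,b_n]$, define $\tau\in[a,b]$ by $h(\tau)=M(\theta)$. By Step 2, $|\tau-\theta|\le\zeta:=C\eta$. Because $Y$ is stochastically increasing in ability,
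$$v(\theta)\le\mathbb E\{(Y-h(\tau))_+^2\mid\Theta=\tau+\zeta\}+\mathbb E\{(Y-h(\tau))_-^2\mid\Theta=\tau-\zeta\}.$$
Integrate against $dM=h'(\tau)d\tau$, and shift the variable by $\pm\zeta$ in the two terms. This gives
$$\int_{a_n}^{b_n}v\,dM\le(S+C\zeta\sqrt S+C\zeta^2)\max_{[a,b]}h'=S\max_{[a,b]}h'+o(n^{-2}).$$

Now apply Lemma 2 on $[a_n,b_n]$, where $R\le n\nu_n([a,b])$. Use (6) and $\limsup\nu_n([a,b])\le\nu([a,b])$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (4).

*Adaptive tests.* Here $h$ is strictly monotone. Let $\nu_n$ put mass $1/N$ on each point where $h$ equals a possible value of $m$, and let $\nu$ be a vague subsequential limit.

Let $y_0<\dots<y_k$ consist of $h(a)$, $h(b)$ and the values of $m$ between them, so that $k\le N\nu_n([a,b])+1$. Let $\hat m$ be $m$ truncated to $[y_0,y_k]$. Then
$$\int\psi(f-\tilde g)=\mathbb E\{(\hat m-\psi(\Theta))(m-h(\Theta))\},$$
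and the integrand is non-negative. When $y_{j-1}\le h\le y_j$,
$$(\hat m-h)(m-h)\ge(h-y_{j-1})(y_j-h)+(y_{j-1}+y_j-2h)(m-h).$$
Indeed, for $m\in[y_0,y_k]$ the difference is $(m-y_{j-1})(m-y_j)\ge0$, and it does not decrease as $m$ moves away from that interval. With $d_j=y_j-y_{j-1}$, taking expectations gives
$$\int\psi(f-\tilde g)\ge\frac{\min_{[a,b]}g}{6\max_{[a,b]}h'}\sum_jd_j^3-\max_jd_j\int|f-\tilde g|.$$
Both integrals are $O(N^{-2})$. Hence $\max_jd_j\to0$, and the last term is $o(N^{-2})$. Since $\sum_jd_j^3\ge\{h(b)-h(a)\}^3/k^2$, (5) yields (4). □

Theorems 1, 2 and 3 together give the main result.

**Theorem 4.** (Optimal Rate Theorem) *Let $f\ne g$ be finite normal mixtures. Then $0<V<\infty$, and for all large $n$,*
$$cn^{-4}\le D_n^{\rm lin}\le Cn^{-4},\qquad c\,16^{-n}\le D_n^{\rm ad}\le C\,16^{-n}.$$
*If $h'$ changes sign at each of its zeros, then $n^4D_n^{\rm lin}\to V$. If $h'$ has no zeros, then also $16^nD_n^{\rm ad}\to V$.*

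## 5. Implications

### 5.1. Are error-free items best?

A Guttman item has response function $1\{\theta\ge b\}$. A linear test of such items has at most $n+1$ patterns and satisfies $\tilde g=gm$. By Theorem 1, it has $D=\mathrm{EKL}\ge cn^{-2}$, which is far from optimal.

For EKL, the conclusion is the opposite. Every monotone item is a Guttman item with an independent random threshold in $[-\infty,\infty]$. Disclosing the thresholds cannot decrease $\mathbb E(m\ln m)$, so no linear test has a smaller EKL than the infimum over Guttman tests. In particular, the bound $D\le\mathrm{EKL}$ can never establish a rate faster than $n^{-2}$ for linear tests.

### 5.2. What if we add items?

Theorem 4 of Marsman et al. states that $D$ tends to zero monotonically. Their proof establishes monotonicity of the upper bound EKL, and we now determine how much of this carries over to $D$. Let $H(\varepsilon,k)$ be the supremum of the error after $k$ monotone items are appended to a linear test, of any length, with $D\le\varepsilon$.

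**Theorem 5.** *Let $f\ne g$ be finite normal mixtures. For all small $\varepsilon$ and all $k\ge1$,*
$$c\min(k\varepsilon^{3/4},\varepsilon^{1/2})\le H(\varepsilon,k)\le C\varepsilon^{1/2}.$$
*If $\inf|\ell'|>0$, then also $H(\varepsilon,k)\le Ck\varepsilon^{3/4}$, so that the lower bound is sharp in order.*

*Proof.* Mark the quantities of the longer test with a plus sign. Theorems 1 and 2 of Marsman et al. give $D^+\le\mathrm{EKL}^+\le\mathrm{EKL}$, and our Theorem 1 bounds this by $C\sqrt D$. The last claim is proved in the Appendix.

For the lower bound, take a ramp test with $\beta=0$, $D\le\varepsilon$ and $n$ of order $\varepsilon^{-1/4}$. Fix a compact interval without zeros of $h'$. It contains at least $cn$ nodes $t_j$ with $j$ even. Append Guttman items at $k$ of these nodes, repeating nodes only after all have been used.

For a chosen node and $\theta\in(t_j,t_{j+1})$, the posterior at score $j$ is now confined to the right half of its triangle. Thus $m_j$ is replaced by $h(t_j)+h'w/3+O(n^{-2})$, while $m_{j+1}$ is unchanged. By (3),
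$$\tilde g^+-f=\tfrac13(1-s)gh'w+O(n^{-2})$$
on this cell. Each such cell contributes at least $cn^{-3}$ to $\int\phi(f,\tilde g^+)$, so $D^+\ge c\min(k,n)n^{-3}$. □

With $k=1$, the error rises from order $n^{-4}$ to at least $cn^{-3}$. The increase persists under smooth approximation of the items. Continuing the test with infinitely many identical Rasch items makes the posteriors consistent. The monotonicity claim for $D$ therefore fails, for suitable items, for every pair $f\ne g$ considered here. Consistency of the PV distribution and monotonicity of EKL are unaffected.

## 6. Discussion

For a misspecified normal mixture prior and a normal mixture population, no linear test of binary monotone items can improve the convergence theorem for PVs beyond order $n^{-4}$. Adaptive testing raises the effective number of items from $n$ to about $2^n$. The optimal tests that we construct use response noise to interpolate between posteriors. A sharp item interrupts that interpolation, which explains why more information can produce a worse PV distribution.

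The lower bounds cover the usual binary models, whatever their item parameters. The tests that attain them are idealized: their slopes grow with test length, and attaining the exact constant uses knowledge of $f$. We have also treated $\tilde g$ itself, without sampling error from a finite number of persons. The exact constant remains open for linear tests when $h$ has a stationary point that is not an extremum, and for adaptive tests when $h$ has any stationary point.

## Appendix: The bound $D^+\le CkD^{3/4}$

Assume that $\inf|\ell'|>0$, that the tests are smooth, and that $D$ is small.

*Reduction.* We have
$$\phi(a,y)=\phi(a,1)+\phi(1,y)+(1-a)\ln y.$$
For $0<a\le2$, the last term is at most $(1-a)^2+\min(|\ln y|,\ln^2y)$, and hence at most $C\{\phi(a,1)+\phi(1,y)\}$. By homogeneity, $\phi(f,\tilde g^+)\le C\{\phi(f,\tilde g)+\phi(\tilde g,\tilde g^+)\}$ wherever $f\le2\tilde g$.

On the remaining set $A$, we have $f\le C\phi(f,\tilde g)$, so $f(A)\le CD$. Since $\tilde g^+\le2\tilde g+2\phi(\tilde g,\tilde g^+)$, on $A$ we also have
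$$\phi(f,\tilde g^+)\le f\ln(f/\tilde g^+)+2\phi(\tilde g,\tilde g^+).$$
Apply (1), Jensen's inequality and Lemma 1(c) to the longer test. They show that the first term integrates over $A$ to at most $CD^{15/16}$. Therefore
$$D^+\le CD^{15/16}+C\int\phi(\tilde g,\tilde g^+).\tag7$$

Represent the new items by random thresholds, which cut the line into cells. Let $\tilde\Theta$ be a PV from the original test. Given $\mathbf X$ and the thresholds, let $m^*$ and $\tilde m^*$ be the posterior means of $h$ within the cells containing $\Theta$ and $\tilde\Theta$. Three applications of Jensen's inequality give
$$\int\phi(\tilde g,\tilde g^+)\le\mathbb E\phi(m,m^+)\le\mathbb E\phi(m,m^*)\le\mathbb E\phi(\tilde m^*,m^*).$$
The last integrand vanishes when the two cells coincide. Otherwise, joint convexity bounds it by the conditional mean of $\phi(h(\tilde\Theta),h(\Theta))$. Using symmetry and a union bound over the thresholds, we find
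$$\int\phi(\tilde g,\tilde g^+)\le k\sup_bQ(b),\qquad Q(b)=\mathbb E(\delta h\,\delta\ell;\ \tilde\Theta<b\le\Theta).\tag8$$
It remains to show that $Q(b)\le CD^{3/4}$. Put $\gamma=f(b)$.

*The case $\gamma\le D^{4/5}$.* One of the two half-lines at $b$ has mass at most $CD^{4/5}$ under $f$, and by Lemma 1(b) also under $\tilde g$. On the event in (8), a specified one of $\Theta$ and $\tilde\Theta$ lies in that half-line. By (1) and symmetry, both $h(\Theta)$ and $h(\tilde\Theta)$ integrate over the event to at most $CD^{4/5}$. Lemma 1(c) and its mirror image give $Q(b)\le CD^{3/4}$.

*The case $\gamma>D^{4/5}$.* Put $q=1+|b|$, so that $q\le C\ln(1/D)$, and let $W=[b-1/q,b+1/q]$. On $W$, each of $f$, $g$ and $h$ varies by a bounded factor, and $c\le|\ell'|\le Cq$. In Lemma 3 we thus have $\omega\ge c\gamma$. The sets $\{h>h(s)\}$ are half-lines, and Lemma 1(b) applied to the smaller tail gives $\Phi\le C\sqrt{D\gamma}$. We may therefore take
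$$r=C(D/\gamma)^{1/4}\le CD^{1/20}.$$

A pair in (8) with a member outside $W$ is separated by one half of $W$. By Lemmas 3 and 1(c), such pairs contribute at most $C2^{-c/(qr)}\le CD$.

Cut each half of $W$ into blocks of length $r$, numbered $0,1,\dots$ outward from $b$; the last block may be shorter. By Lemma 3, the pair falls in blocks $i$ and $j$ with probability at most $Cg(b)r2^{-i-j}$. On that event, $\delta h\,\delta\ell\le Ch(b)q^2(i+j+2)^2r^2$. Summation gives
$$Q(b)\le CD+Cq^2\gamma r^3\le CD+Cq^2\gamma^{1/4}D^{3/4}.$$
Finally, $q^2\gamma^{1/4}=(1+|b|)^2f(b)^{1/4}$ is bounded in $b$. Together with (7) and (8), this proves the claim. □

## References

Arellano, M., & Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica*, *77*, 489–536.

Bonhomme, S., & Weidner, M. (2022). Posterior average effects. *Journal of Business & Economic Statistics*, *40*, 1849–1862.

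Derriennic, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0, 1] par des polynômes de Bernstein modifiés. *Journal of Approximation Theory*, *31*, 325–343.

Korovkin, P. P. (1960). *Linear operators and approximation theory*. Delhi: Hindustan Publishing.

Marsman, M., Maris, G., Bechger, T., & Glas, C. (2016). What can we learn from plausible values? *Psychometrika*, *81*, 274–289.

Mislevy, R. (1991). Randomization-based inference about latent variables from complex samples. *Psychometrika*, *56*, 177–196.

Pagès, G., & Wilbertz, B. (2018). Sharp rate for the dual quantization problem. In *Séminaire de Probabilités XLIX*. Cham: Springer. arXiv:1012.3441.

Poor, H. V. (1988). Fine quantization in signal detection and estimation. *IEEE Transactions on Information Theory*, *34*, 960–972.

Sablonnière, P. (1988). Positive spline operators and orthogonal splines. *Journal of Approximation Theory*, *52*, 28–42.

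Videnskii, V. S. (1981). On an exact inequality for linear positive operators of finite rank. *Doklady Akademii Nauk Tadzhikskoi SSR*, *24*, 715–717.
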